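\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\begin{frontmatter}
\title{Which matrix equations can be accelerated?\\
A local dichotomy for dimension-free iterations}
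\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Doubling and the accelerated fixed-point iteration solve algebraic Riccati equations superlinearly, using only products and inverses of matrices. We determine which other equations admit such an acceleration. We consider all systems $X=H+F(X;\bA)$ in which $F$ is a noncommutative rational function, regular and zero at the origin, and the linearization there is nonsingular. The data $H,\bA$ range over a small ball, and the accuracy must be uniform in the size of the matrices. If an algebra attached to the linearized equation satisfies a polynomial identity, a Newton step reduces to finitely many Stein equations, and accuracy $\eps$ costs $O((\log\log\eps^{-1})^2)$ matrix operations. Otherwise the cost is $\Theta(\log\eps^{-1})$, so that linear convergence is optimal. For a single Hermitian, order preserving, locally contractive equation we list the fast cases. They are the Stein equations with commuting coefficients and one family built on the discrete-time Riccati equation, and doubling solves them in $O(\log\log\eps^{-1})$ operations.
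\end{abstract}
\end{frontmatter}

\section{Introduction}

The discrete-time algebraic Riccati equation (DARE)
\begin{equation}\label{dare}
X=H+A^\ast X(I+GX)^{-1}A
\end{equation}
can be solved much faster than its fixed-point iteration suggests. The iterates of the right-hand side all have the same form, so the iterate of index $2^k$ is reached with $O(k)$ products and inverses of $n\times n$ matrices. This is the structure-preserving doubling algorithm (SDA); see \cite{Anderson,HLL,Poloni,Liu}.

Lin and Chiang \cite{LC} traced this to a semigroup property and derived from it an accelerated fixed-point iteration (AFPI) of any order. Their examples include the Stein equation, the equation $X=Q-AX^{-1}B$ and the DARE. Chiang \cite{Chiang} then showed that, for $G,H\geq0$, the AFPI converges superlinearly to the minimal positive semidefinite solution of \eqref{dare} whenever one exists, whatever the closed-loop spectrum. That paper starts from a general order preserving equation and ends with the prospect of treating other nonlinear matrix equations.

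Many close relatives of \eqref{dare} have resisted this treatment. For stochastic Riccati equations, the doubling iteration of Guo and Liang \cite{GL} works with matrices whose size grows doubly exponentially. Newton's method \cite{DH} has to solve a multiterm linear matrix equation at each step, and such equations are much harder in practice than the Stein equation \cite{Simoncini}. Yet the failure of one semigroup says nothing about other algorithms, which may change the unknowns, carry auxiliary matrices or nest several iterations. In this paper we ask which equations can be accelerated by \emph{any} method that adds, multiplies and inverts matrices.

We answer this question locally for all rational systems $X=H+F(X;\bA)$ that are regular and nondegenerate at the origin. The term $H$ and the coefficients $\bA$ are free data in a small ball, and error bounds must not depend on $n$. To the linearized equation we attach a finitely generated algebra $\cA$. The main result, Theorem~\ref{main}, is the following dichotomy.
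\begin{itemize}
\item If $\cA$ satisfies a polynomial identity, every Newton step reduces to a fixed number of Stein equations. With doubling, accuracy $\eps$ costs $O((\log\log\eps^{-1})^2)$ operations.
\item Otherwise every method needs $\Omega(\log\eps^{-1})$ operations. This remains true if its scalar parameters depend on the data in an arbitrary way. For methods with fixed parameters that stay a fixed distance away from breakdown, matrices of size $O(\log\eps^{-1})$ already force the bound.
\end{itemize}
Thus, whenever any method beats linear convergence uniformly in $n$, doubling inside Newton's method does so too. For a single Hermitian, order preserving, locally contractive equation, Theorem~\ref{class} makes the answer explicit. Such an equation is fast exactly when its closed-loop matrices commute. We list these equations and solve them in $O(\log\log\eps^{-1})$ operations.

The core of the proof is Theorem~\ref{alt}, an alternative in the spirit of Tits \cite{Tits} for algebras of matrices over the free skew field. Its closest predecessor known to us is Cohn's theorem that two noncommuting free power series generate a free algebra \cite[Section 6.7]{Cohn}. We adapt the rank method of Nisan \cite{Nisan} to approximation in norm, and we use the block triangular calculus of free function theory \cite{KVV}. Kung \cite{Kung} used degrees to limit the speed-up of exact evaluation of nonlinear recurrences. Our bounds concern the solution itself and are not tied to a recurrence.

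Section~2 defines the model of computation and the algebra $\cA$. Section~3 proves the dichotomy. Section~4 treats order preserving equations and gives examples, and Section~5 contains concluding remarks.

We write $\|\cdot\|$ for the spectral norm and $\sigma_j$ for the $j$th largest singular value. The norm of a tuple is the largest norm of its members. The letters $c\in(0,1)$ and $C>1$ denote constants that may change from line to line. They may depend on the equation and on the radius of the ball, but not on the size of the matrices, the accuracy, or the integers $k$ and $\ell$.

\section{Preliminaries}

Let $\cP=\CC\langle x_1,\dots,x_{p+q}\rangle$. Let $\cR$ be the smallest algebra of formal power series that contains $\cP$ and the inverse of each of its elements with nonzero constant term. A \emph{point of size $n$} is a tuple $Z=(Z^{(1)},\dots,Z^{(p+q)})$ of $n\times n$ matrices. Each element of $\cR$ converges on a ball of points whose radius does not depend on $n$.

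Write $Z=(X,\bA)$, with $p$ unknowns $X$ and $q$ coefficients $\bA$, and regard $X$ as a block column. We study the system
\begin{equation}\label{eq}
X=H+F(X;\bA),\qquad F\in\cR^p,\quad F(0)=0,\quad \det(I_p-J)\neq0,
\end{equation}
where $J_{ij}$ is the coefficient of the $j$th unknown in $F_i$. Its \emph{data} are $D=(H,\bA)$. For small data, the map
\begin{equation}\label{chord}
X\mapsto X+(I_p-J)^{-1}\bigl(H+F(X;\bA)-X\bigr)
\end{equation}
is a contraction near $0$, uniformly in $n$. Its fixed point $X_\star(D)$ respects direct sums, and is bounded and holomorphic on a ball independent of $n$. By Cauchy's estimates its first two derivatives are uniformly bounded on a smaller ball. A general coefficient and its conjugate transpose are represented by two Hermitian coefficients. We therefore prove lower bounds for Hermitian data, and upper bounds for all data.

\begin{Definition}
A \emph{program of length $k$} starts from $I$ and the data and performs $k$ operations. An operation multiplies two linear combinations of the matrices obtained so far, or inverts one such combination. The output consists of $p$ further linear combinations. We denote by $\cost_\delta(\eps)$ the least length of a program that is defined, and approximates $X_\star$ within $\eps$, at all Hermitian data of all sizes with norm at most $\delta$.
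\end{Definition}

Linear combinations are free. At Hermitian data, conjugate transposition can be simulated by doubling the length.

\begin{Lemma}\label{prog}
Let $Y$ be the output of a program of length $k$ defined at $D=(H,\bA)$, and let $E$ be a block column.
\begin{enumerate}
\item If the program is also defined at $D'=(H+E,\bA)$, then
\[
Y(D')-Y(D)=\sum_{j=1}^{2^k}L_j(D,D')\,E\,R_j(D),
\]
where the rational expressions $L_j,R_j$ depend only on the program and are defined at these data.
\item Each entry of $Y(H+sE,\bA)$ is a rational function of $s$ of degree at most $2^k\rank E$.
\end{enumerate}
\end{Lemma}
\begin{proof}
We keep one list of right factors for all the matrices computed, starting with $R_1=I$. The identities
\[
U'V'-UV=(U'-U)V+U'(V'-V),\qquad U'^{-1}-U^{-1}=-U'^{-1}(U'-U)U^{-1}
\]
show that an operation at most doubles the list. This proves part 1.

For part 2, stack the available matrices in a column $\mathcal Y(s)$. Initially its McMillan degree is $\rank E$. A linear combination is $M\mathcal Y$ with $M$ constant. The McMillan degree is subadditive under sums and products and is unchanged by inversion. The next column is
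\[
\begin{bmatrix}I\\ (M_1\mathcal Y)M_2\end{bmatrix}\mathcal Y
\qquad\text{or}\qquad
\begin{bmatrix}\mathcal Y\\ (M\mathcal Y)^{-1}\end{bmatrix},
\]
so the degree at most doubles.
\end{proof}

The algebra $\cR$ lies in the \emph{free skew field} $\cD$. Its elements are the rational expressions that are defined at some point, two being identified if they agree wherever both are defined \cite{Amitsur,Cohn,KVV}. In each size the domain of an expression is Zariski open. Domains are closed under direct sums, so finitely many expressions have a dense common domain in all multiples of some size.

For points $Z_1,\dots,Z_s,V$ of one size, the \emph{chain} $[Z_1,\dots,Z_s]$ is the block upper bidiagonal point with diagonal blocks $Z_i$ and all superdiagonal blocks equal to $V$. A matrix of expressions $u$ defined at every $Z_i$ is defined at the chain. After the usual reordering its value is block upper triangular, and block $(i,j)$ depends only on $[Z_i,\dots,Z_j]$. We denote the upper right block by $u[Z_1,\dots,Z_s]$.

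If $u$ and $V$ are fixed and the $Z_i$ come from a fixed finite set, the value has norm at most $C^s$. Indeed, a diagonal similarity replaces $V$ by $\theta V$, and for small $\theta$ all inverses in $u$ are bounded uniformly in $s$.

We also use \emph{path points}. The path point of a word $w=x_{i_1}\cdots x_{i_s}$ has size $s+1$ and members $Z^{(i)}=\sum_{t:\,i_t=i}e_te_{t+1}^\top$. The upper right entry of $f(\delta Z)$ is then $\delta^s$ times the coefficient of $w$ in $f$.

Let $Y=\cK_Z[E]$ be the solution of the linearized equation $Y=E+F'(X)[Y]$ at a small point $Z$. It is the derivative of $X_\star$ with respect to $H$. Write $\widetilde w$ for the word $w$ read backwards.

\begin{Lemma}\label{real}
There are matrices $\alpha,\beta$ over $\cR$ and a homomorphism $\mu:\cP\to M_d(\cR)$ such that, with $\kappa(f)=\alpha\mu(f)\beta$,
\begin{equation}\label{K}
\cK_Z[E]=\sum_w\kappa(w)(Z)\,E\,\widetilde w(Z).
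\end{equation}
There is a homomorphism $\rho:\cP\to M_e(\cD)$ with $\ker\rho\subseteq\ker\kappa$ and
\begin{equation}\label{minimal}
\rho(f)=\sum_{u,v}\alpha_u\,\kappa(ufv)\,\beta_v\qquad(f\in\cP),
\end{equation}
where $u,v$ run over a fixed finite set of words and $\alpha_u,\beta_v$ are fixed matrices over $\cD$.
\end{Lemma}
\begin{proof}
The right quotients of a rational series by words span a finite-dimensional space \cite[Chapter 1]{BR}. Hence $F'(X)[Y]=\sum_lL_lYr_l$ with $L_l\in M_p(\cR)$, where $r_1=1$ and each $r_l$ with $l\geq2$ is a linear combination of the products $r_{l'}x_i$. Put $U_l=Yr_l$. For $l\geq2$, $U_l$ is a combination of the $U_{l'}Z^{(i)}$. Since $L_1(0)=J$, we also have $U_1=(I-L_1)^{-1}(E+\sum_{l\geq2}L_lU_l)$. The column $U$ therefore satisfies equations of the form
\[
U=\beta E+\sum_i\mu(x_i)UZ^{(i)},\qquad Y=\alpha U.
\]
Iterating gives \eqref{K}.

Take the right $\cD$-span of the columns of all $\mu(v)\beta$, and factor out the vectors annihilated by all $\alpha\mu(u)$. Let $\rho$ be the action on the quotient. Then $\kappa(f)=\alpha'\rho(f)\beta'$ for suitable $\alpha',\beta'$. Finitely many matrices $\rho(v)\beta'$ form a right invertible block row, and finitely many $\alpha'\rho(u)$ form a left invertible block column. The one-sided inverses give \eqref{minimal}.
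\end{proof}

By \eqref{minimal}, $\ker\rho$ is the largest two-sided ideal contained in $\ker\kappa$, so it depends only on the equation.

\begin{Definition}
The \emph{algebra of the equation} \eqref{eq} is $\cA=\cP/\ker\rho$.
\end{Definition}

An algebra is \emph{PI} if it satisfies a nonzero polynomial identity. A finitely generated algebra has \emph{linear growth} if the products of at most $s$ generators span a space of dimension $O(s)$. We quote three results.

\begin{Lemma}\label{quote}
\begin{enumerate}
\item {\rm(Levitzki; see \cite{Kaplansky}.)} In a multiplicative semigroup of nilpotent $e\times e$ matrices over a skew field, every product of $e$ elements is zero.
\item {\rm(Small, Stafford and Warfield \cite{SSW}.)} A finitely generated semiprime $\CC$-algebra of linear growth is a finite module over its center.
\item {\rm(\cite[Chapter 2]{BR}.)} A function $\chi$ from words to a field, whose Hankel matrix $(\chi(uv))$ has finite rank, is a matrix coefficient of a finite-dimensional representation over that field.
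\end{enumerate}
\end{Lemma}

By the Artin--Tate lemma and Noether normalization, an algebra as in part 2 is a finite module over $\CC[s]$ for some central element $s$. If it is a domain, it is commutative by Tsen's theorem.

\section{Main results on rational matrix equations}

We first prove an algebraic alternative. We then turn its two cases into an algorithm and a lower bound.

\subsection{An alternative for matrices over the free skew field}

In this subsection $\cP$ may be any finitely generated free algebra, and $\rho:\cP\to M_e(\cD)$ any homomorphism. Fix expressions for the images of the generators. Let $\cO$ be the common domain of these and of finitely many other given expressions. Let $\cO_n$ be its part of size $n$; we consider only those $n$ for which it is nonempty. Fix $\delta>0$. The two cases are as follows.
\begin{itemize}
\item[(T)] There is an ideal $\cN$ such that $\rho(\cN)^e=0$ and $\cP/\cN$ is semiprime of linear growth.
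\item[(W)] There are $f_2,f_3\in\cP$, points $Z_1,Z_2,Z_3\in\cO$ and a point $V$, all four of one size and of norm less than $\delta$, with the following property. For $\ell\geq1$ and $\bi,\bj\in\{2,3\}^\ell$ put
\[
f_\bi=f_{i_1}\cdots f_{i_\ell},\qquad Z_\bj=[Z_1,Z_{j_1},Z_1,Z_{j_2},\dots,Z_{j_\ell},Z_1].
\]
The upper right block of $\rho(f_\bi)(Z_\bj)$ is zero if $\bi\neq\bj$, and has norm at least $c^\ell$ if $\bi=\bj$.
\end{itemize}

The case is decided by the way in which eigenvalues move. For $Z\in\cO$, let $\cB_Z$ be the matrix algebra $\rho(\cP)(Z)$. Given $n$, choose $f\in\cP$ and $Z_0\in\cO_n$ with $\|Z_0\|<\delta$ so that $\rho(f)(Z_0)$ has as many distinct eigenvalues as possible. Let $P_1,P_2,\dots$ be the Riesz projections of $\rho(f)$ for small circles about these eigenvalues. On a small ball $\Omega$ about $Z_0$ they are holomorphic, with constant ranks $m_j$.

For $h\in\cP$ and $Z\in\Omega$, the matrix $P_j\rho(h)P_j$ has only one eigenvalue on the range of $P_j$. Otherwise $\sum_i iP_i+tP_j\rho(h)P_j\in\cB_Z$ would contradict maximality for small $t\neq0$. This eigenvalue is the holomorphic function
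\[
\chi_j(h)=\tr\bigl(P_j\rho(h)\bigr)/m_j .
\]

\begin{Lemma}\label{two}
Suppose that, for some $n$ and $j$, two functions $\chi_j(h_1),\chi_j(h_2)$ have linearly independent differentials at a point of $\Omega$. Then {\rm(W)} holds.
\end{Lemma}
\begin{proof}
Put $P=P_j$, $m=m_j$, $\phi=\chi_j(h_1)$ and $\psi=\chi_j(h_2)$. Move the center $Z_0$ and shrink $\Omega$ so that the differentials are independent throughout. Adding constants to $h_1,h_2$, we may assume that $\phi$ and $\psi$ have no zeros. Let $a=P\rho(h_1)P$ and $b=P\rho(h_2)P$. Choose $V$ with $\|V\|<\delta$ and $\phi'(Z_0)[V]\neq0$.

A Riesz projection for a fixed circle is an integral of resolvents. Hence $P$, $a$, $b$ and the projections below respect similarities, and obey the same rules on chains as rational expressions. Their values at a point $Z$ lie in $\cB_Z$.

\emph{Step 1: coupling two points.} For $Z_1,Z_2\in\Omega$ and small $\eps$, evaluate at
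\[
Z(\eps)=\begin{bmatrix}Z_1&\eps V\\ \eps V&Z_2\end{bmatrix}.
\]
If $\phi(Z_1)\neq\phi(Z_2)$, let $Q_1,Q_2$ be the Riesz projections of $a$ for small circles about these two numbers. Then $Q_1+Q_2=P$. Let $\xi(Z_1,Z_2)$ be the coefficient of $\eps^2$ in $\tr(Q_1a)$. If $\psi(Z_1)\neq\psi(Z_2)$, let $Q$ be the Riesz projection of $b$ about $\psi(Z_1)$, and let $\widehat\xi(Z_1,Z_2)$ be the coefficient of $\eps^2$ in $\tr(Qa)$. Both functions are holomorphic where they are defined.

Suppose that they agree on their common domain. Then they define a holomorphic function on $\Omega\times\Omega$ outside a submanifold of codimension two. By Riemann's second extension theorem, it extends to $\Omega\times\Omega$. Now take $Z_1=Z_0+tV$ and $Z_2=Z_0-tV$ with $t>0$ small. The point $Z(\eps)$ is similar to $(Z_0+rV)\oplus(Z_0-rV)$, where $r=\sqrt{t^2+\eps^2}$. Thus $\tr(Q_1a)=m\phi(Z_0+rV)$, and
\[
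\xi(Z_1,Z_2)=\frac{m}{2t}\,\phi'(Z_1)[V].
\]
This is unbounded as $t\to0$, a contradiction. We may therefore fix $Z_1,Z_2$ at which $\xi$ and $\widehat\xi$ are defined and different.

\emph{Step 2: a product that is not nilpotent.} We have $Q=PQP$, and $Q=Q_1$ at $\eps=0$. So the blocks $Q_{ij}=Q_iQQ_j$ satisfy $Q_{12},Q_{21}=O(\eps)$, and $Q^2=Q$ gives
\[
Q_{11}=Q_1-Q_{12}Q_{21}+O(\eps^3),\qquad Q_{22}=Q_{21}Q_{12}+O(\eps^3).
\]
Since $a$ commutes with $Q_1$ and $Q_2$,
\[
\tr(Qa)-\tr(Q_1a)=\tr(uv)+O(\eps^3),\qquad u=Q_1(Qa-aQ)Q_2,\quad v=Q_2QQ_1.
\]
The functions $u$ and $v$ vanish at $Z_1$, where $Q_2=0$, and at all points of size $n$ near $Z_2$, where $Q_1=0$. To first order in $\eps$, the only nonzero block of $u(Z(\eps))$ is $\eps u[Z_1,Z_2]$ in position $(1,2)$. For $v$ it is $\eps v[Z_2,Z_1]$ in position $(2,1)$. Hence
\[
\Theta_2=u[Z_1,Z_2]\,v[Z_2,Z_1]
\]
has trace $\widehat\xi-\xi\neq0$, and is not nilpotent.

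\emph{Step 3: two such products.} Split vectors as $y=y'+y''$ along the invertible and nilpotent parts of $\Theta_2$. Choose a norm $|y|=\max(|y'|,|y''|)$ and $\theta>0$ with $|\Theta_2y'|\geq4\theta|y'|$ and $|\Theta_2y''|\leq\theta|y''|$. Take $Z_3$ with $\phi(Z_3)\neq\phi(Z_2)$, so close to $Z_2$ that $\Theta_3=u[Z_1,Z_3]v[Z_3,Z_1]$ satisfies $|\Theta_3-\Theta_2|\leq\theta$. Both matrices preserve the cone $|y''|\leq|y'|$ and multiply norms in it by at least $3\theta$. Every product of $\ell$ of them thus has norm at least $c^\ell$.

For $i=2,3$, let $S_i$ be the Riesz projection of $a$ for a very small circle about $\phi(Z_i)$. Then $S_i(Z_j)=\delta_{ij}P(Z_j)$. The chain $Z_\bj$ has $2\ell+1$ diagonal blocks, and $u,v$ are strictly block upper triangular on it. So the upper right block of $(uS_{i_1}v)\cdots(uS_{i_\ell}v)$ is
\begin{equation}\label{corner}
\prod_{t=1}^{\ell}u[Z_1,Z_{j_t}]\,S_{i_t}(Z_{j_t})\,v[Z_{j_t},Z_1].
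\end{equation}
This is zero for $\bi\neq\bj$. For $\bi=\bj$ it equals $\Theta_{j_1}\cdots\Theta_{j_\ell}$, because $v=Pv$.

Finally, on the direct sum of the four chains $[Z_1,Z_j]$, $[Z_j,Z_1]$ with $j=2,3$, each of $u,v,S_2,S_3$ agrees with the image under $\rho$ of a polynomial. Replacing them by these polynomials does not change \eqref{corner}. We take $f_i$ to be the resulting product $uS_iv$.
\end{proof}

\begin{Lemma}\label{one}
If the hypothesis of Lemma~\ref{two} fails for all $n$ and $j$, then {\rm(T)} holds.
\end{Lemma}
\begin{proof}
Let $\cN_n$ be the set of $h$ such that $\rho(h)(Z)$ lies in the radical of $\cB_Z$ for all $Z\in\cO_n$. It is a semiprime ideal. Equivalently, $h\in\cN_n$ if $\tr\rho(hh')=0$ on $\cO_n$ for all $h'\in\cP$. Direct sums show that $\cN_{n'}\subseteq\cN_n$ when $n$ divides $n'$.

\emph{Step 1: $\cP/\cN_n$ has linear growth.} For fixed $j$, the functions $\chi_j(h)$ are algebraic in the entries of $Z$, and any two have dependent differentials. By the Jacobian criterion they generate a field of transcendence degree at most one over $\CC$. The Hankel matrix of $\chi_j$ has finite rank, by the formula defining $\chi_j$. By Lemma~\ref{quote}(3), $\chi_j$ is a coefficient of a matrix representation $\pi_j$ over that field. The entries of $\pi_j(\cP)$ lie in a finitely generated commutative domain of dimension at most one, so $\pi_j(\cP)$ has linear growth. Since $\tr\rho=\sum_jm_j\chi_j$ on the Zariski dense set $\Omega$, we have $\bigcap_j\ker\pi_j\subseteq\cN_n$.

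\emph{Step 2: a cancellation rule.} Put $r(n)=\max\{\rank_{\cD}\rho(h)^e:h\in\cN_n\}$, and choose $n_0$ for which $r=r(n_0)$ is least. For $h\in\cN_{n_0}$ and $Z\in\cO$ of any size $s$, the matrix $\rho(h)^e(Z)$ has rank at most $rs$. Indeed, a rank factorization over $\cD$ gives the corresponding bound on a dense set in some multiple of $s$. By semicontinuity it holds at $Z\oplus\dots\oplus Z$.

Let $n$ be any multiple of $n_0$. Then $r(n)=r$, and we choose $h_0\in\cN_n$ attaining this value. Over $\cD$, the matrix $\rho(h_0)$ is similar to the direct sum of an invertible $r\times r$ matrix and a nilpotent one. Hence there is a multiple $n'$ of $n$ such that $\rho(h_0)(Z)$ has $rn'$ nonzero eigenvalues, counted with multiplicity, for $Z$ in a dense subset of $\cO_{n'}$. No element of $\cN_{n_0}$ has more.

For such $Z$, the image of $\cN_{n_0}$ in the semisimple quotient of $\cB_Z$ is a sum of simple components. The image of $h_0$ is invertible in this sum. Otherwise a preimage of the unit of the sum would have more nonzero eigenvalues. By density and the trace description of $\cN_{n'}$, we obtain
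\begin{equation}\label{cancel}
h\in\cN_{n_0},\quad h_0h\in\cN_{n'}\quad\Longrightarrow\quad h\in\cN_{n'}.
\end{equation}

\emph{Step 3: nilpotency.} Let $h\in\cN_{n_0}$. By Step 1, the elements $h_0^jh^i$ with $0\leq j\leq M$ and $1\leq i\leq M$ are linearly dependent modulo $\cN_{n'}$ for large $M$. Write a relation as $\sum_jh_0^jq_j(h)\in\cN_{n'}$, with $q_j(0)=0$. Cancel the lowest power of $h_0$ that occurs, using \eqref{cancel}. Since $h_0\in\cN_n$, we get $q(h)\in\cN_n$ for a nonzero polynomial $q$.

The eigenvalues of $\rho(h)$ on $\cO_n$ are therefore roots of $q$. As $\cO_n$ is connected, the characteristic polynomial is constant on it. At direct sums of points of size $n_0$ the matrix is nilpotent, so it is nilpotent on all of $\cO_n$. This holds for every multiple $n$ of $n_0$. Hence $\rho(h)$ has no invertible part over $\cD$, and is nilpotent. Lemma~\ref{quote}(1) gives (T) with $\cN=\cN_{n_0}$.
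\end{proof}

\begin{Theorem}\label{alt}
If $\rho(\cP)$ is PI, then {\rm(T)} holds. Otherwise {\rm(W)} holds, for every choice of $\cO$ and $\delta$.
\end{Theorem}
\begin{proof}
By the two lemmas, (T) or (W) holds. In case (T), Lemma~\ref{quote}(2) shows that $\cP/\cN$ satisfies an identity, and the $e$th power of this identity holds in $\rho(\cP)$.

In case (W), the $2^\ell$ elements $\rho(f_\bi)$ are linearly independent for each $\ell$. A PI algebra satisfies a multilinear identity. Substituting $f_2^if_3$ for its $i$th variable would give a nontrivial relation among these elements. So $\rho(\cP)$ is not PI.
\end{proof}

\subsection{The two speeds of convergence}

We return to the homomorphism $\rho$ of Lemma~\ref{real}.

\begin{Lemma}\label{fast}
Assume {\rm(T)}. On a ball independent of $n$, one obtains $\cK_Z[E]$ exactly from a fixed number of operations and a fixed number of block Stein equations $W=W^0+SW\Gamma$. For every $j\geq1$, a program of length $O(j)$ with inputs $Z,E$ computes it with error at most $C2^{-2^j}\|E\|$.
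\end{Lemma}
\begin{proof}
Choose $s\in\cP$ and a row $b=(b_1,\dots,b_r)$ of polynomials, with $b_1=1$, that generates $\cP/\cN$ as a module over $\CC[s]$. Then $x_ib\equiv bM_i(s)$ modulo $\cN$, for some matrix polynomials $M_i$.

Let $t_1,\dots,t_{p+q}$ be noncommuting variables that commute with $\cP$, and consider power series in them with coefficients in $\cP$. Put
\[
\Lambda=\sum_ix_it_i,\qquad
\mathcal S=b\Bigl(I-\sum_iM_i(s)t_i\Bigr)^{-1}e_1,\qquad
\mathcal E=1-(1-\Lambda)\mathcal S.
\]
All coefficients of $\mathcal E$ lie in $\cN$. Hence those of
\[
(1-\Lambda)^{-1}-\mathcal S(1+\mathcal E+\dots+\mathcal E^{e-1})=(1-\Lambda)^{-1}\mathcal E^e
\]
lie in $\cN^e\subseteq\ker\kappa$. Let $f\in\cP$ act as left multiplication by $\mu(f)(Z)$, and let $t_i$ act as right multiplication by $Z^{(i)}$. All these series then converge on a ball independent of $n$, and \eqref{K} gives
\begin{equation}\label{refine}
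\cK_Z[E]=\alpha\,\mathcal S(1+\mathcal E+\dots+\mathcal E^{e-1})[\beta E].
\end{equation}

It remains to apply $\mathcal S$, a fixed number of times. Let $S=\mu(s)(Z)$. Apart from the final multiplications by $\mu(b_l)$, this means solving an equation
\[
U=U^0+\sum_{i=0}^{\nu}S^iU\Gamma_i
\]
for a block row $U$, where the block matrices $\Gamma_i$ vanish at $Z=0$. Right multiplication by $(I-\Gamma_0)^{-1}$ removes the term $i=0$. With $W_l=\sum_{i\geq l}S^{i-l}U\Gamma_i$ and $W_{\nu+1}=0$, the equation becomes
\[
U=U^0+SW_1,\qquad W_l=U^0\Gamma_l+S(W_1\Gamma_l+W_{l+1})\quad(1\leq l\leq\nu).
\]
This is a Stein equation $W=W^0+SW\Gamma$ in which $\Gamma$ is nilpotent at $Z=0$. Thus $\|S^i\|\|\Gamma^i\|\leq C2^{-i}$ on a small ball. Smith's doubling \cite{Smith} sums the first $2^j$ terms of $\sum_iS^iW^0\Gamma^i$ in $O(j)$ operations. Inserting this approximation in \eqref{refine} proves the error bound.
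\end{proof}

For the lower bound we arrange the derivatives of $X_\star$ in a matrix. Given a finite list of small points, define
\[
\bK\bigl[(Z,a,b),(Z',a',b')\bigr]=\sum_w\bigl(\kappa(w)(Z)\bigr)_{ab}\,\bigl(\widetilde w(Z')\bigr)_{a'b'} .
\]
Here $Z,Z'$ run over the list and $a,b,a',b'$ over all positions. This number is an entry in the upper right part of $\cK_{Z\oplus Z'}[E]$, where $E$ is a matrix unit in that part. In particular it is bounded by $C$. Any other expansion of $\cK$ into left and right factors gives the same matrix. We consider the following condition.
\begin{itemize}
\item[(H)] For every small $\delta>0$ there are $c,C$ such that, for each $\ell\geq1$, some list of at most $C^\ell$ points, of size at most $C\ell$ and norm at most $\delta$, has $\sigma_{2^\ell}(\bK)\geq c^\ell$.
\end{itemize}

\begin{Lemma}\label{WH}
If $\cA$ is not PI, then {\rm(H)} holds.
\end{Lemma}
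\begin{proof}
Apply Theorem~\ref{alt} with radius $\delta/2$, including $\alpha_u,\beta_v$ among the expressions that define $\cO$. List the chains $Z_\bj$, and $\delta$ times the path points of all words of length at most $C\ell$. Up to factors $\delta^{|w|}$, the columns of $\bK$ then include the entries of $\kappa(w)(Z_\bj)$ for all these words.

For each $\bj$, select a largest entry in the upper right block of $\rho(f_\bj)(Z_\bj)$. Let $\Delta_{\bj\bi}$ be the entry of $\rho(f_\bi)(Z_\bj)$ in that position. The matrix $\Delta$ is diagonal of order $2^\ell$, with diagonal entries of modulus at least $c^\ell$.

The polynomials $uf_\bi v$ have degree at most $C\ell$ and coefficients bounded by $C^\ell$. The matrices $\alpha_u(Z_\bj)$ and $\beta_v(Z_\bj)$ have norm at most $C^\ell$. So \eqref{minimal} expresses $\Delta$ as a sum of a fixed number $M$ of terms $L\bK R$, with $\|L\|,\|R\|\leq C^\ell$. Weyl's inequalities give $\sigma_{\lceil2^\ell/M\rceil}(\bK)\geq c^\ell$. Shifting $\ell$ by a constant proves (H).
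\end{proof}

\begin{Lemma}\label{slow}
Assume {\rm(H)}. For every small $\delta>0$ there are $c,C$ such that the following hold for all $k\geq1$.
\begin{enumerate}
\item There is one Hermitian datum $D$, of norm at most $\delta$ and size at most $C^k$, such that every program of length $k$ defined at $D$ has error at least $c^k$ there.
\item Let $n\geq Ck$ and $0<\eta\leq1$. Suppose that a program of length $k$ is defined at all Hermitian data of size $n$ and norm at most $\delta$, and remains defined under all complex perturbations of $H$ of norm less than $\eta$. Then its error at one of these Hermitian data is at least $\eta c^k$.
\end{enumerate}
\end{Lemma}
\begin{proof}
\emph{Passage to Hermitian data.} Apply (H) with a small multiple of $\delta$ as the radius. Each listed point $(X,\bA)$ belongs to the datum $D=(X-F(X;\bA),\bA)$. Replace $D$ by
\begin{equation}\label{zeta}
D(\zeta)=\frac{D+D^\ast}{2}+\zeta\,\frac{D-D^\ast}{2i},\qquad|\zeta|\leq2,
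\end{equation}
taken member by member. Its norm is at most $\delta/2$. It equals $D$ at $\zeta=i$, and it is Hermitian for real $\zeta$.

The resulting matrix $\bK(\zeta)$ is holomorphic and has norm at most $C^\ell$. Compress $C^{-\ell}\bK(\zeta)$ to the leading $2^\ell$ left and right singular vectors of $\bK(i)$, and let $\varphi(\zeta)$ be the determinant. Then $|\varphi|\leq1$ and $|\varphi(i)|\geq c^{\ell2^\ell}$. The two-constants theorem on the upper half disc gives $|\varphi(i)|\leq\max_{[-2,2]}|\varphi|^{\omega}$, with an absolute constant $\omega>0$. So $|\varphi(\zeta)|\geq c^{\ell2^\ell}$ for some real $\zeta$ and a smaller $c$. All singular values of the compression are at most one, so at least half of them are at least $c^{2\ell}$. After shifting $\ell$, we may assume that the list in (H) comes from Hermitian data of norm at most $\delta/2$.

\emph{Part 1.} Take the least $\ell$ with $2^{\ell-1}>2p\,2^k$. Let $D_0=(H_0,\bA_0)$ be a direct sum of listed data, with one summand for each row and one for each column of $\bK$. Let $y$ have the component $e_b$ in the summand of the row $(Z,a,b)$. Let $z$ have the component $e_{a'}$ in the summand of the column $(Z',a',b')$. Set all other components to zero. By \eqref{K}, $\bK$ is a submatrix of $\cK[yz^\top]$, evaluated at $D_0$.

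Split each of the $p$ blocks of $yz^\top$ into Hermitian and skew-Hermitian parts. By Weyl's inequalities, one of the two parts gives, after scaling, a block column $E$ with Hermitian blocks and
\[
\|E\|=1,\qquad\rank E\leq2p,\qquad\sigma_{2^{\ell-1}}(\cK[E])\geq c^\ell.
\]
Put $D_1=(H_0+tE,\bA_0)$. Then $X_\star(D_1)-X_\star(D_0)=t\cK[E]+O(t^2)$, uniformly in the size. Take $t=c_1^\ell$ with $c_1$ sufficiently small. The singular value of index $2^{\ell-1}$ of this difference is then at least $c^\ell$, for a smaller $c$.

Let $D=D_0\oplus D_1$. A program defined at $D$ acts separately on the two summands. By Lemma~\ref{prog}(1), its two outputs differ by a matrix of rank at most $2p\,2^k<2^{\ell-1}$. One of them therefore has error at least $c^\ell/(2\sqrt p)$.

\emph{Part 2.} Take $\ell=k+1$. Padding with zero blocks shows that the program is defined at the direct sum of any two listed data. Form $\widehat\bK$ from the derivatives of its output, as $\bK$ was formed from those of $X_\star$. By Lemma~\ref{prog}(1), $\rank\widehat\bK\leq2^k$. Both matrices have at most $C^\ell$ rows and columns, so some entry of $\widehat\bK-\bK$ has modulus at least $c^\ell$.

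Split the corresponding matrix unit into Hermitian and skew-Hermitian parts. We obtain a direct sum of two listed data, a Hermitian direction $E$ of norm at most one and rank at most two, and an off-diagonal entry. In direction $E$, the derivatives of this entry in the output and in the solution differ by at least $c^\ell$.

Let $\varphi(s)$ be this entry of the output at $H+sE$, minus the linear Taylor polynomial of the same entry of the solution. Then $\varphi(0)=0$ and $|\varphi'(0)|\geq c^\ell$. By Lemma~\ref{prog}(2), $\varphi$ is rational of degree at most $\nu=2^{k+1}+1$, and it has no poles in $|s|<\eta$.

Normalize its reduced denominator to be $1$ at $0$, and let $t\leq\min\{\eta/(2\nu),\delta/2\}$. On $[-t,t]$ the denominator has modulus at most $(1+\frac1{2\nu})^\nu<2$. If $\eps$ bounds the error of the program, then $|\varphi|\leq\eps+Ct^2$ there. Bernstein's inequality for the numerator gives
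\[
c^\ell\leq|\varphi'(0)|\leq\frac{2\nu}{t}\,(\eps+Ct^2).
\]
The choice $t=\eta c_1^\ell$, with $c_1$ sufficiently small, completes the proof.
\end{proof}

We can now state the main result.

\begin{Theorem}\label{main}
Consider any system \eqref{eq}, with algebra $\cA$. For every sufficiently small $\delta>0$, the following hold as $\eps\to0$.
\begin{itemize}
\item[{\rm(I)}] If $\cA$ is PI, then the linearized equation reduces to a fixed number of Stein equations, and
\[
\cost_\delta(\eps)=O\bigl((\log\log\eps^{-1})^2\bigr).
\]
If moreover $F$ is affine in $X$, then $\cost_\delta(\eps)=O(\log\log\eps^{-1})$.
\item[{\rm(II)}] If $\cA$ is not PI, then both lower bounds of Lemma~\ref{slow} hold, and
\[
\cost_\delta(\eps)=\Theta(\log\eps^{-1}).
\]
\end{itemize}
\end{Theorem}
\begin{proof}
In case (I), Theorem~\ref{alt} and Lemma~\ref{fast} apply. If $F$ is affine, then $X_\star=\cK_{(0,\bA)}[H+F(0;\bA)]$, and the claim follows. In general, start from $X_0=0$ and set
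\[
X_{j+1}=X_j+\widehat\cK_j\bigl[H+F(X_j;\bA)-X_j\bigr],
\]
where $\widehat\cK_j$ approximates $\cK_{(X_j,\bA)}$ within $\eta_j$. The errors $\eps_j=\|X_j-X_\star\|$ satisfy $\eps_{j+1}\leq C_0\eps_j(\eps_j+\eta_j)$, with a fixed $C_0$ that we may take as large as we wish. By Lemma~\ref{fast}, $O(j+1)$ operations ensure $2C_0\eta_j\leq2^{-2^j}$. For small $\delta$, induction gives $2C_0\eps_j\leq2^{-2^j}$. The first $j$ steps take $O(j^2)$ operations.

In case (II), Lemmas~\ref{WH} and \ref{slow} give the lower bounds. The iteration \eqref{chord} gives the matching upper bound.
\end{proof}

\begin{Remark}
In Lemma~\ref{slow}(1) the datum is chosen before the program. The bound therefore covers methods that select their shifts, step lengths and branches from norms, traces, eigenvalues or any other information about the data. It places no restriction on the conditioning of the intermediate matrices.
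\end{Remark}

\section{The accelerated iteration for order preserving equations, and examples}

\subsection{Classification of the fast equations}

Let $p=1$. Give $\cR$ the involution that fixes the letters, reverses words and conjugates scalars. We call \eqref{eq} an \emph{order preserving equation} if it has the following properties:
\begin{itemize}
\item $F^\ast=F$, $F(0;\bA)=0$ and $J<1$;
\item on some ball of Hermitian points, independent of the size, $X\leq X'$ implies $F(X;\bA)\leq F(X';\bA)$.
\end{itemize}
The condition $F(0;\bA)=0$ is a normalization, since this term can be moved into $H$.

Define $\partial w=\sum_{w=uXv}u\otimes v$ on words. This extends to $\partial:\cR\to\cR\otimes\cR$, with
\[
\partial(fh)=\partial f\,(1\otimes h)+(f\otimes1)\,\partial h .
\]
If $\partial f=\sum u_i\otimes v_i$, then $f'(X)[Y]=\sum u_iYv_i$. Splitting each word at its first letter $X$ also gives
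\begin{equation}\label{recon}
f=f|_{X=0}+\sum_i(u_i|_{X=0})\,X\,v_i .
\end{equation}
The next lemma is a rational form of the noncommutative L\"owner theorem \cite{PTD,Palfia}. A direct proof is given in the Appendix.

\begin{Lemma}\label{kraus}
For an order preserving equation there are linearly independent $T_1,\dots,T_m\in\cR$, and $M_{ij}=M_{ji}^\ast\in\cR$, such that
\[
\partial F=\sum_iT_i^\ast\otimes T_i,\qquad\partial T_i=-\sum_jM_{ij}\otimes T_j.
\]
\end{Lemma}

We call the $T_i$ the \emph{closed-loop matrices}. Their span is determined by $F$. For the DARE, $m=1$ and $T_1=(I+GX)^{-1}A$.

\begin{Theorem}\label{class}
For an order preserving equation the following are equivalent.
\begin{itemize}
\item[{\rm(a)}] Case {\rm(I)} of Theorem~\ref{main} holds.
\item[{\rm(b)}] The closed-loop matrices commute in $\cR$.
\item[{\rm(c)}] $F$ has one of the following two forms, where $a,g,a_j,g_j\in\cR$ depend only on $\bA$.
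\begin{itemize}
\item[{\rm(S)}] $F=\sum_ja_j^\ast Xa_j$, with commuting $a_j$.
\item[{\rm(R)}] $F=w_0X+\sum_jw_j\,a_j^\ast X(1+g_jX)^{-1}a_j$, with scalars $w_j\geq0$ and
\[
a_j=(1+\gamma_ja)^{-1}a,\qquad g_j=(1+\gamma_ja)^{-1}g.
\]
Here $\gamma_j\in\CC$, $\gamma_1=0$, the inverses exist in $\cR$, and $g$ and all $\gamma_jag$ are self-adjoint.
\end{itemize}
\item[{\rm(d)}] $\cost_\delta(\eps)=O(\log\log\eps^{-1})$ for all small $\delta$.
\end{itemize}
\end{Theorem}
\begin{proof}
Since $J=\sum|T_i(0)|^2<1$, at small points we have
\begin{equation}\label{neumann}
\cK[E]=\sum_\omega T_\omega^\ast ET_\omega,
\end{equation}
where $T_\omega$ runs over all products of the $T_i$. The products of length greater than $s$ contribute $O(\theta^s\|E\|)$, with $\theta<1$.

(a)$\Rightarrow$(b). Apply Theorem~\ref{alt}, with $e=1$, to the algebra $\mathcal C$ generated by the $T_i$. Suppose that $\mathcal C$ is not PI. Select positions as in the proof of Lemma~\ref{WH}, and let $\Xi_{\omega\bj}$ be the selected entry of $T_\omega(Z_\bj)$. Then $\Delta=L\Xi$ with $\|L\|\leq C^\ell$, so $\sigma_{2^\ell}(\Xi)\geq c^\ell$. List the points $Z_\bj$ and their conjugate transposes. By \eqref{neumann}, $\Xi^\ast\Xi$ is a submatrix of $\bK$. Hence (H) holds, and Lemma~\ref{slow} contradicts (a).

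So (T) holds, and $\mathcal C$ is a domain of linear growth. It is therefore commutative, of transcendence degree at most one.

(b)$\Rightarrow$(c). A commutative algebra is PI, so again $\mathcal C$ has transcendence degree at most one. The coefficient matrices of the series $(M_{ij})$ form a set closed under conjugate transposition. After a unitary change of the $T_i$, they are block diagonal with irreducible blocks. We claim that each block has size one.

Let $\mathcal W$ be spanned by the $T_i$ of one block, and suppose that $\dim\mathcal W\geq2$. Some element of $\mathcal W$ is nonconstant, so it has a pole at a place of the fraction field of $\mathcal C$. Expansion at that place gives an embedding $\iota:\mathcal C\to\CC((s))$. Let $L\in\mathcal W$ have the largest pole order $\nu\geq1$, and let $\mathcal W'$ be the hyperplane of elements with smaller pole order. For $T\in\mathcal W'$, apply $\iota$ to the second factor in $\partial(TL)=\partial(LT)$. In $\cR((s))$ we obtain
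\[
(\iota L-L)\,\partial T=(\iota T-T)\,\partial L .
\]
The right side has pole order less than $2\nu$. The leading term of $\iota L-L$ is a nonzero scalar times $s^{-\nu}$. Hence $\partial T$ has pole order less than $\nu$, which means that $\partial T\in\cR\otimes\mathcal W'$. This contradicts irreducibility and proves the claim.

Thus $\partial T_j=-M_j\otimes T_j$ with $M_j^\ast=M_j$. Let $\widehat a_j$ and $g_j$ be the values of $T_j$ and $M_j$ at $X=0$. By \eqref{recon},
\[
T_j=(1+g_jX)^{-1}\widehat a_j,\qquad F=\sum_j\widehat a_j^{\,\ast}XT_j .
\]
If all $M_j$ vanish, we have (S). Otherwise assume $M_1\neq0$, and put $T=T_1$, $a=\widehat a_1$ and $g=g_1$. For $j\geq2$, the identity $\partial(TT_j)=\partial(T_jT)$ reads
\[
(M_1-M_j)\otimes TT_j=T_jM_1\otimes T-TM_j\otimes T_j .
\]
The right side is nonzero, because $T,T_j$ are independent and $\cR$ is a domain. Hence there are scalars $\lambda\neq0$ and $\lambda'$ with
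\[
TT_j=\lambda T+\lambda'T_j,\qquad\lambda'(M_1-M_j)=-TM_j .
\]
If $\lambda'=0$, then $T_j=\lambda$, which contributes to $w_0X$. Otherwise put $\gamma_j=-1/\lambda'$. Since $(T-\lambda')(T_j-\lambda)=\lambda\lambda'\neq0$, the series $1+\gamma_jT$ is invertible, and
\[
T_j=\gamma_j\lambda(1+\gamma_jT)^{-1}T,\qquad M_j=(1+\gamma_jT)^{-1}M_1 .
\]
Setting $X=0$ gives the formulas in (R). The condition $g_j^\ast=g_j$ says exactly that $\gamma_jag$ is self-adjoint.

(c)$\Rightarrow$(d), case (S). The $T_i$ commute, so their products of length at most $s$ span a space of dimension at most $(s+1)^m$. By \eqref{neumann}, any matrix $\bK$ as in (H) is within $C^\ell\theta^s$ of a matrix of that rank. Taking $s=\ell^2$ shows that (H) fails. By Lemma~\ref{WH}, $\cA$ is PI, and the affine case of Theorem~\ref{main} gives (d).

(c)$\Rightarrow$(d), case (R). We reduce the equation to a rectangular DARE. Let $X=X_\star$ and $T=(I+gX)^{-1}a$. Let $\tau,\tau_j$ be the constant terms of $a,a_j$, and put $S=T-\tau I$, so that $\|S\|=O(\delta)$. There are scalars $\nu_j,\theta_j$, with $\theta_1=0$, such that
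\[
(I+g_jX)^{-1}a_j=(I+\gamma_jT)^{-1}T=\tau_jI+\nu_j(I+\theta_jS)^{-1}S.
\]
Put $U_j=X(I+\theta_jS)^{-1}$, so that $U_1=X$. Then
\begin{gather*}
\Bigl((1-w_0)I-\sum_jw_j\tau_ja_j^\ast\Bigr)X=H+\sum_jw_j\nu_ja_j^\ast U_jS,\\
U_j=X-\theta_jU_jS,\qquad S=a-\tau I-\tau gX-gU_1S.
\end{gather*}
The factor in front of $X$ has constant term $1-J\neq0$. Solve the first equation for $X$ and substitute in the others. The block column $U$ then satisfies
\begin{equation}\label{pair}
U=\widehat H+\widehat BUS,\qquad S=\widehat A-\widehat GUS.
\end{equation}
The hatted matrices are rational in the data and regular at the origin, where $\widehat A$ and $\widehat H$ vanish. Eliminating $S$ gives $U=\widehat H+\widehat BU(I+\widehat GU)^{-1}\widehat A$.

We apply the nonsymmetric SDA \cite{GLX}, which is the AFPI of order two. Starting from the hatted matrices, set
\begin{align*}
A_{j+1}&=A_j(I+G_jH_j)^{-1}A_j,& G_{j+1}&=G_j+A_j(I+G_jH_j)^{-1}G_jB_j,\\
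B_{j+1}&=B_j(I+H_jG_j)^{-1}B_j,& H_{j+1}&=H_j+B_jH_j(I+G_jH_j)^{-1}A_j.
\end{align*}
For small $\delta$ we have $\|A_0\|\|B_0\|\leq\frac1{16}$ and $\|G_0\|\|H_0\|\leq\frac14$. By induction, $4\|A_j\|\|B_j\|\leq4^{-2^j}$ and
\[
\|G_j\|\|H_j\|\leq\tfrac14\prod_{i<j}\bigl(1+2\|A_i\|\|B_i\|\bigr)^2\leq\tfrac12 .
\]
So the inverses exist and have norm at most $2$, and $2\|B_j\|\leq(2\|B_0\|)^{2^j}$.

From \eqref{pair} we get $S=(I+G_0H_0)^{-1}(A_0-G_0B_0US^2)$. Substitute this in $U=H_0+B_0H_0S+B_0^2US^2$ and in $S^2=A_0S-G_0US^2$. The result is \eqref{pair} with the coefficients of index $1$ and with $S^2$ in place of $S$. By induction $U=H_j+B_jUS^{2^j}$, so $\|U-H_j\|\leq(C\delta)^{2^j}$. Each step takes a fixed number of operations, which proves (d).

Finally, (d)$\Rightarrow$(a) follows from Theorem~\ref{main}.
\end{proof}

\begin{Remark}
If $a=A$ and $g=G$ are independent coefficient matrices, then $\gamma_jAG$ is self-adjoint only for $\gamma_j=0$. In that case {\rm(R)} is the DARE \eqref{dare}, up to scaling.
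\end{Remark}

\subsection{Examples}

The origin can be moved to any scalar solution at which the equation is regular and nondegenerate, at the cost of a fixed number of operations. In the first example we may therefore expand about zero state matrices and $X=H=G=Q=I$. The hard instances then have positive definite weights.

\begin{example}\rm
The following order preserving equations are in case (II), because the closed-loop matrices shown on the right do not commute:
\begin{align*}
&X=H+A_1^\ast XA_1+A_2^\ast XA_2, && A_1,\ A_2;\\
&X+A_1^\ast X^{-1}A_1+A_2^\ast X^{-1}A_2=Q, && X^{-1}A_1,\ X^{-1}A_2;\\
&X=H+(1-t)A^\ast XA+tA^\ast X(I+GX)^{-1}A, && A,\ (I+GX)^{-1}A.
\end{align*}
The first is a special case of the stochastic DARE. The third, with fixed $0<t<1$, arises in Kalman filtering with lost observations \cite{Sinopoli}. Its cost is $O(\log\log\eps^{-1})$ at $t=0$ and $t=1$, and $\Theta(\log\eps^{-1})$ for every $t$ in between.
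\end{example}

\begin{example}\rm
The cubic equation $X=H+XAXAX$ is in case (I). The left factors of its derivative are polynomials in $XA$, so $\mu$ takes values in matrices over a commutative ring.

The equation $X=H+XAXBX$ is in case (II). With $u=(1-XAXB)^{-1}$, its linearization is
\[
Y=uE+uY\,AXBX+uXA\,Y\,BX .
\]
Distinct products of the words $AXBX$ and $BX$ are distinct words. The series $u$ and $uXA$ do not commute, so by Cohn's theorem they generate a free algebra. Hence $\kappa$ takes $2^\ell$ independent values on words of length at most $4\ell$. A finitely generated PI algebra has polynomial growth by Shirshov's height theorem, so $\cA$ is not PI.
\end{example}

\begin{example}\rm
The equation $X+A^\ast XA+B^\ast XB+A^\ast B^\ast XBA=H$ factors into two Stein equations. It is in case (I), although its coefficients commute on neither side. Thus the commutativity test does not extend beyond order preserving equations, and the algebra $\cA$ is needed in general.
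\end{example}

\section{Concluding remarks}

Near a regular, nondegenerate scalar solution, a rational matrix equation with a free constant term has one of two behaviours. Either its Newton steps reduce to Stein equations, or no method built from products and inverses converges faster than linearly, uniformly in the size. For the order preserving equations of Section~4, the fast cases are the families (S) and (R).

The lower bounds count operations on whole matrices. They do not apply to algorithms that work on individual entries or factorize their iterates. Nor do they exclude superlinear convergence whose onset depends on $n$. The upper bounds are local; for the DARE with semidefinite weights, the global statement is the one in \cite{Chiang}. We do not know whether the square in Theorem~\ref{main}(I) can always be removed, as it can for linear and for order preserving equations.

\section*{Appendix: Proof of Lemma~\ref{kraus}}

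Since $F^\ast=F$, the tensor $\partial F$ is fixed by the conjugate linear map $u\otimes v\mapsto v^\ast\otimes u^\ast$. A shortest representation therefore has the form $\partial F=\sum\Gamma_{ij}f_i^\ast\otimes f_j$, with linearly independent $f_1,\dots,f_m$ and a nonsingular Hermitian matrix $\Gamma$.

We need a small Hermitian point $Z$ and a vector $y$ for which the vectors $f_j(Z)y$ are independent; compare \cite{CHSY}. Choose $m$ words on which the coefficients of the $f_j$ form a nonsingular matrix. Scale their path points down and deform them as in \eqref{zeta}. The determinant of the upper right entries of the $f_j$ at these points is holomorphic in $\zeta$ and nonzero at $i$. Hence it is nonzero at some real $\zeta$. Take $Z$ to be the direct sum of these Hermitian points, and $y$ the direct sum of their last unit vectors.

Since $F$ preserves order, $F'(X)[zz^\ast]\geq0$ for every vector $z$. Thus
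\[
\sum_{i,j}\Gamma_{ij}\,\overline{z^\ast f_i(Z)y}\;z^\ast f_j(Z)y\geq0 .
\]
The numbers $z^\ast f_j(Z)y$ can be prescribed arbitrarily, so $\Gamma$ is positive definite. Factoring $\Gamma$ gives $\partial F=\sum T_i^\ast\otimes T_i$.

The identity $(\partial\otimes\mathrm{id})\partial=(\mathrm{id}\otimes\partial)\partial$ holds on words, and so
\[
\sum_j\partial T_j^\ast\otimes T_j=\sum_iT_i^\ast\otimes\partial T_i .
\]
This tensor has its first factor in the span of the $T_i^\ast$ and its last factor in the span of the $T_j$. It therefore equals $-\sum T_i^\ast\otimes M_{ij}\otimes T_j$ for some $M_{ij}\in\cR$. By independence, $\partial T_i=-\sum_jM_{ij}\otimes T_j$ and $\partial T_j^\ast=-\sum_iT_i^\ast\otimes M_{ij}$. Applying the involution to the first identity and comparing with the second gives $M_{ij}=M_{ji}^\ast$. \qed

\end{document}
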